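# How Many Hash Tables Does Unique Entity Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shrivastava and Steorts estimate the number of unique entities among $M$ records from the matching pairs that collide in $L$ hash tables. Their analysis treats these pairs as independently sampled, but collisions within a table are transitive. We determine what is possible without that independence. In our model the tables are i.i.d., every matching pair collides in a table with the same known probability $s$, and the estimator sees the verified collisions but not the contents of the records. If the tables are merged into one graph, no estimator has worst-case error $o(M)$ for fixed $L$, even under ideal minhashing with at most three records per entity. If the tables are kept apart and the joint law of the collisions is otherwise unknown, error $o(M)$ is attainable for fixed $L$ and $s$ exactly when entities have at most $L+1$ records. For unrestricted entity sizes and $L^{-2+\varepsilon}\le s\le 1-\varepsilon$, the minimax bias is $M(sL^2)^{-L}L^{o(L)}$. We deduce the exact exponent of the minimax error when entities are hashed independently, there are at most $M$ matching pairs, and $L\sim\gamma\ln M/\ln\ln M$. At any fixed recall in $(0,1)$, that error is $M^{\max\{1/2,\,1-\gamma\}+o(1)}$.

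## 1 Introduction

Casualty lists compiled by different organizations overlap, so the number of records overstates the number of documented victims. Comparing all pairs of records is too expensive. Chen, Shrivastava and Steorts (2018), henceforth CSS, instead place the records in $L$ locality sensitive hash tables and label only the pairs that share a bucket. The verified matches form a graph $G'$. Their estimator, LSHE, reweights the components of $G'$ to compensate for missed matches. With $L=10$ and recall $p=0.83$, they report $191{,}874\pm1{,}772$ documented, identifiable deaths in the Syrian conflict.

CSS show that LSHE is unbiased, with standard error $O(\sqrt M)$. The calculation uses three premises:

1. Every matching pair is sampled with the same known probability $p$.
2. Entities with four or more records remain connected in $G'$.
3. Matching pairs are sampled independently.

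The third premise is implicit in their formulas for triangles, and hashing does not provide it. If a table puts $u$ with $v$ and $v$ with $w$, it also puts $u$ with $w$. In this paper we keep the first premise, drop the other two, and ask how accurate any estimator can be.

### 1.1 Related Work

Goodman (1949) showed that a simple random sample admits an unbiased estimator of the number of classes when it is at least as large as every class, and that none exists without such a restriction. Our Theorem 2 is an analogue in which the resource is the number of tables.

Frank (1978) studied the number of components under vertex sampling. Klusowski and Wu (2020) found minimax rates in that model for chordal graphs, and Wu and Yang (2018) did so for the distinct elements problem, which corresponds to unions of cliques. Khetan, Shah and Oh (2018) treat graphs with a spectral gap by polynomial approximation. In all of these works the full sampling law is known. Here only the inclusion probability of each single pair is known, and we are aware of no earlier minimax bounds in that setting. Non-identifiability is familiar in capture–recapture (Link, 2003; Aleshin-Guendel, 2020), where it comes from unknown, unequal capture probabilities. Ours are equal and known.

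We borrow several tools. Counting each component at its first vertex is used by Klusowski and Wu. Averaging an ordered estimator over orderings goes back to Murthy (1957). Lower bounds from priors with matching moments are standard for distinct elements (Raskhodnikova et al., 2009).

Section 2 reviews the sampler. Section 3 presents the estimators and theorems, and Section 4 discusses their limits. The proofs are in Appendices A and B.

### 1.2 Challenges and Proposed Solutions

Inverse probability weighting needs the probability that an entity appears as a connected component. Once an entity has three records, pairwise collision probabilities do not determine that probability. However, the tables are independent of one another. A path that takes each edge from a different table therefore has a known probability, and our estimator is built from such paths.

**Our Contributions:** We show that the merged graph $G'$ does not determine the count, even for minhashing itself (Theorem 1). We give an estimator that is exactly unbiased, under arbitrary dependence within a table, for entities of up to $L+1$ records. No estimator is consistent once $L+2$ records are allowed (Theorem 2). For unrestricted sizes we prove upper and lower bounds on the bias whose exponents agree to first order (Theorem 3). These give the leading constant in the number of tables needed for error $M^{1/2+o(1)}$, when entities are hashed independently and there are at most $M$ matching pairs (Theorem 4).

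All our lower bounds concern estimators that use the collisions and $s$ but not the contents of the records, as LSHE does. The lower bounds in Theorems 2–4 range over all hashing laws with the prescribed pairwise probabilities. We do not claim them for minhashing alone.

## 2 Locality Sensitive Hashing

A record is represented as a finite set of tokens. Its minhash is its first token under a uniformly random ordering of all tokens (Broder, 1997). Several records share a minhash with probability equal to the size of their intersection divided by the size of their union. For two records this ratio is the Jaccard similarity $J$.

In $(K,L)$-minhashing, each of $L$ independent tables is keyed by $K$ independent minhashes. A pair collides in a given table with probability $s=J^K$. It collides in at least one table with probability
$$p=1-(1-s)^L .$$
After the colliding pairs are labeled, which we assume is done without error, each bucket splits into groups of true duplicates. Each table thus yields a random refinement of the partition into entities.

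## 3 Unique Entity Estimation

### 3.1 Notation

The records are $[M]=\{1,\dots,M\}$, and $0<s<1$. An *instance* consists of

- a partition of $[M]$ into $n$ entities, and
- a law $\mu$ on the refinements of this partition, under which every matching pair shares a block with probability exactly $s$.

We observe independent *tables* $\pi_1,\dots,\pi_L\sim\mu$, and write $u\sim_t v$ if $u$ and $v$ share a block of $\pi_t$. The graph $G'$ joins $u$ and $v$ if $u\sim_tv$ for some $t$. An estimator knows $M$, $L$, $s$ and the tables, but not $\mu$.

An instance is *separated* if the restrictions of a table to different entities are independent. This holds for minhashing when different entities use disjoint tokens. Some such condition is needed to control variance, since otherwise all matching pairs could be missed together with probability $1-p$.

### 3.2 Illustrative Example

Take an entity of three records, and let $x$ be the probability that all three collide in one table. The pairwise probability $s$ does not determine $x$. The probabilities that the entity has no edge in $G'$, and that a given one of its records is isolated, are respectively
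$$f(x)=(1-3s+2x)^L,\qquad g(x)=(1-2s+x)^L .$$
With $q=1-p$, inclusion–exclusion gives the probabilities of exactly one, two and three edges:
$$3(g-f),\qquad 3(q-2g+f),\qquad 1-3q+3g-f. \tag{1}$$

Now use the parameters $K=15$, $L=10$, $p=0.83$ of CSS. Let each record consist of a common core and the same number of private tokens. Then $J\approx0.886$ and $x=(2J/(3-J))^{15}\approx0.071$, so $f\approx0.014$ and $g\approx0.053$. Independent sampling would give $q^3\approx0.005$ and $q^2\approx0.029$. The expected contribution of this entity to LSHE is about $1.06$ instead of $1$, and the bias grows linearly with the number of such entities.

No other function of $G'$ repairs this.

**Theorem 1.** *Fix $K,L\ge1$ and a rational $J\in(0,1)$. There is $\delta>0$ such that the following holds for all large $M$ and every estimator $\hat n$ that depends on the data only through $G'$. There is a data set with at most three records per entity, in which matching records have Jaccard similarity exactly $J$ and non-matching records are disjoint, such that under $(K,L)$-minhashing*
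$$\Pr(|\hat n-n|\ge\delta M)\ge\delta .$$

### 3.3 Proposed Estimators

Each entity has exactly one first record. We therefore estimate, for each record $v$, the indicator that no earlier record matches it.

Fix $v$ and restrict all tables to $\{1,\dots,v\}$. For $T\subseteq[L]$, let $C_T(u)$ be the connected component of $u$ formed by the collisions in the tables of $T$. A *walk of length $\ell$* consists of distinct table indices $t_1,\dots,t_\ell$ and records $v_0,\dots,v_\ell$ such that, with $T_i=\{t_1,\dots,t_i\}$,
$$v_i\sim_{t_i}v_{i-1}\quad\text{and}\quad v_i\notin C_{T_{i-1}}(v_{i-1})\qquad(1\le i\le\ell).$$
Each step uses a new table to leave the component found so far. Put $r_i=|C_{T_i}(v_i)|=|C_{T_i}(v_0)|$, so that $r_0=1$ and $r_i\ge i+1$. Define $W_0(v)=1$ and
$$W_\ell(v)=\frac{(L-\ell)!}{L!}\Big(-\frac1s\Big)^{\ell}\sum_{\substack{\text{walks of length }\ell\\ \text{with }v_0=v}}\ \prod_{i=1}^{\ell}\frac1{r_i-1}.$$
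The *path estimator* is
$$\hat n_{\rm path}=\sum_{v=1}^M\psi_v,\qquad \psi_v=\sum_{\ell=0}^LW_\ell(v).$$
A recursion over pairs $(T,u)$ computes $\psi_v$ in time $2^L$ times a polynomial in $L$ and the size of the observed component of $v$.

To handle very large entities we add a correction. For large $L$, put
$$h=\lceil L/\ln L\rceil,\qquad m=\lceil \exp(4\ln^2L)\rceil,\qquad L'=L-2h .$$
Let $\psi'_v$ be $\psi_v$ computed from the first $L'$ tables, replaced by $0$ if $|C_{[L']}(v)|>m^2$. Group the other tables into $h$ pairs. For the $j$th pair, let $S$ and $S'$ be the sets of earlier records that collide with $v$ in its two tables, and set
$$H_j(v)=\mathbf 1\{|S|\ge m\}\,\frac{|S\cap S'|^2}{|S||S'|}\in[0,1],$$
with $0/0=0$. The *refined estimator* is
$$\hat n_{\rm ref}=\sum_{v=1}^M\tilde\psi_v,\qquad\tilde\psi_v=\psi'_v\prod_{j=1}^h\Big(1-\frac{H_j(v)}{s^2}\Big).$$

### 3.4 Optimality Properties

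For a fixed number of tables, the path estimator covers every bound on entity size for which consistent estimation is possible.

**Theorem 2.** *Fix $L\ge1$, $s\in(0,1)$ and $\omega$, and consider instances with at most $\omega$ records per entity.*

*(a) If $\omega\le L+1$, then $\hat n_{\rm path}$ is unbiased on every such instance, and has variance $O(M)$ on the separated ones.*

*(b) If $\omega\ge L+2$, there is $\delta>0$ such that, for all large $M$, every estimator satisfies $\Pr(|\hat n-n|\ge\delta M)\ge\delta$ on some separated instance.*

Beyond this threshold some bias is unavoidable. Let
$$B(M,L,s)=\inf_{\hat n}\ \sup\ \frac{|\mathbb E\hat n-n|}{M},$$
where the supremum is over all instances, with any entity sizes and any dependence within a table.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. There are $c_1,c_2,L_0>0$, depending only on $\varepsilon$, such that for $L\ge L_0$, $M\ge2L+1$ and $L^{-2+\varepsilon}\le s\le1-\varepsilon$,*
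$$\Big(\frac{c_1}{sL^2}\Big)^L\ \le\ B(M,L,s)\ \le\ \Big(\frac{c_2\ln^6L}{sL^2}\Big)^L .$$
*The estimator $\hat n_{\rm ref}$ achieves the upper bound. The lower bound already holds over separated instances with at most $2L+1$ records per entity.*

Finally, let $R(M,L,s)$ be the minimax root mean squared error over separated instances with at most $M$ matching pairs. The limit on matching pairs reflects the near-linear labeling budget of CSS.

**Theorem 4.** *Fix $\gamma>0$ and $\alpha\in[0,2)$. Let $M\to\infty$ with $L\sim\gamma\ln M/\ln\ln M$ and $s=L^{-\alpha+o(1)}$, where $s$ stays bounded away from $1$. Then*
$$R(M,L,s)=M^{\max\{1/2,\ 1-(2-\alpha)\gamma\}+o(1)},$$
*and $\hat n_{\rm ref}$ attains this rate.*

Holding the recall $p$ fixed corresponds to $\alpha=1$. The $\sqrt M$ rate of CSS is then recovered, up to a factor $M^{o(1)}$, exactly when $\gamma\ge1/2$. Holding $s$ fixed corresponds to $\alpha=0$, and the threshold is $\gamma=1/4$. In comparison, the uncorrected number of components of $G'$ needs order $\ln M$ tables at fixed $s$, and is inconsistent at fixed recall.

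**Remark.** The path estimator also allows unequal collision probabilities $s_{uv}\ge s$, provided they are known for the pairs that collide. Replace $s^{-\ell}$ by $\prod_i s_{v_{i-1}v_i}^{-1}$ in the weight of each walk. The proofs of Lemma 1 and of (3)–(4) below go through with weighted counts of walks, so Theorem 2(a) still holds. For minhashing, $s_{uv}=J(u,v)^K$ can be computed from the two records, so no labeled set is needed to estimate $p$. The refined estimator does use equality of the $s_{uv}$.

## 4 Discussion

Recording which table found each match requires no additional labels. In our model it raises the largest entity size that can be handled without bias from two to $L+1$, which is eleven for the ten tables of CSS. No estimator can go further.

The results have limits. We ran no experiments and make no claim about the actual error of the Syrian estimate. The lower bound in Theorem 3 is numerically negligible at $L=10$. The path estimator is not tuned for variance: on an entity of two records its variance is $(1-s)/(sL)$, about $0.52$ at the parameters above, against $0.20$ for LSHE.

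Two questions remain open. We do not know whether the factor $\ln^6L$ in Theorem 3 can be removed. We also do not know whether the threshold $L+1$ improves when the tables are known to come from minhashing, whose joint collision probabilities have additional structure (see Luo and Shrivastava, 2018).

## Appendix A: Proofs of the Upper Bounds

Fix a record $v$. Let $D$ be the set of earlier records that match it, and let $d=|D|$. If $d=0$, then $\psi_v=\tilde\psi_v=1$. There are exactly $n$ such records, so the bias of $\hat n_{\rm path}$ is the sum of $\mathbb E\psi_v$ over the records with $d\ge1$. The same holds for $\hat n_{\rm ref}$ and $\tilde\psi_v$.

### A.1 Expectation

**Lemma 1.** *If $1\le d\le L$, then $\mathbb E\psi_v=0$. For every $d\ge1$, $|\mathbb E\psi_v|\le\mathbb E|W_L(v)|$.*

*Proof.* Let $N_\ell$ count the walks of length $\ell$ from $v$ with $t_i=i$. Write $r_i=|C_{[i]}(v)|$, and put
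$$Y_\ell=\Big(-\frac1s\Big)^\ell \frac{N_\ell}{\prod_{i=1}^\ell(r_i-1)},$$
with $Y_0=1$, and $Y_\ell=0$ if $N_\ell=0$. The tables are i.i.d. and all terms of $W_\ell$ have the same sign. Hence $\mathbb EW_\ell=\mathbb EY_\ell$ and $\mathbb E|W_\ell|=\mathbb E|Y_\ell|$.

Given the first $\ell$ tables, exactly $d+1-r_\ell$ records of $D$ lie outside $C_{[\ell]}(v)$. Each collides in table $\ell+1$ with the endpoint of a given walk with probability $s$. So the conditional mean of $N_{\ell+1}$ is $s(d+1-r_\ell)N_\ell$, and
$$\mathbb E[(r_{\ell+1}-1)Y_{\ell+1}]=-\mathbb E[(d+1-r_\ell)Y_\ell].$$
Write $dY_\ell=(r_\ell-1)Y_\ell+(d+1-r_\ell)Y_\ell$ and sum over $\ell$. Since $r_0=1$, the expectations telescope to
$$d\,\mathbb E\psi_v=\mathbb E[(d+1-r_L)Y_L].$$
We have $0\le d+1-r_L\le d$, which gives the second claim. If $Y_L\ne0$ then $r_L\ge L+1$, so the right side vanishes when $d\le L$. ∎

### A.2 Counting Walks

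The next lemma is deterministic. Averaging over orderings gains one factorial in $W_\ell$, and the lemma gains a second. Together they produce the factor $L^{-2L}$ in Theorem 3.

**Lemma 2.** *Take any $\ell\ge1$ partitions of a set of at most $k$ elements, and let $\lambda=\log_2(2k)$. Summing over all walks of length $\ell$, with any starting point,*
$$\sum\ \prod_{i=1}^\ell\frac1{r_i}\ \le\ k\,\frac{(12\lambda^3)^{\ell-1}}{(\ell-1)!}.$$

*Proof.* We read walks backwards. A *state* is a pair $(T,z)$ with $T\subseteq[\ell]$ and $z$ an element. A *move* leads from $(T,z)$ to $(T-t,u)$, where $t\in T$, $u\sim_tz$ and $u\notin C_{T-t}(z)$. The element $u$ determines $t$, since $t$ is the only table of $T$ in which $u$ and $z$ collide. Thus at most $|C_T(z)|$ moves leave $(T,z)$. A walk is a sequence of $\ell$ moves starting at $([\ell],v_\ell)$.

*Step 1: a potential.* Let
$$Q_T(u)=C_T(u)\cap\bigcap_{t\in T}C_{T-t}(u)$$
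be the set of elements that stay connected to $u$ when any one table is removed. Components shrink when tables are removed, so $Q_{T-t}(u)\subseteq Q_T(u)$. Define
$$\Phi(T,z)=\sum_{w\in C_T(z)}\log_2\big(2|Q_T(w)|\big).$$
Then $1\le\Phi(T,z)\le\lambda|C_T(z)|$. For a move from $(T,z)$ to $(T-t,u)$, put $C=C_T(z)$ and $C'=C_{T-t}(u)$. Then $C'\subseteq C\setminus\{z\}$, and
$$\Phi(T,z)-\Phi(T-t,u)\ \ge\ |C\setminus C'|+\sum_{w\in C'}\log_2\frac{|Q_T(w)|}{|Q_{T-t}(w)|}.\tag{2}$$
Every term on the right is nonnegative, and the first is at least $1$.

*Step 2: few moves are cheap.* Call a move *extendable* if another move can follow it. Its *cost* is the smallest total decrease of $\Phi$ over the move and one following move. We claim that, for each $y>0$, at most $3y$ extendable moves from a given state $(T,z)$ have cost at most $y$.

Let $U\subseteq C$ be the set of endpoints of these moves, and suppose it is nonempty. Fix $u_0\in U$, with table $t$, and put $C'=C_{T-t}(u_0)$ and $A=U\cap C'$. By (2), $|U\setminus A|\le|C\setminus C'|\le y$.

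Every $u\in A$ is reached through the same table $t$. Otherwise $u$ would collide with $z$ in a table of $T-t$, forcing $z\in C'$. So $A$ lies in one block of $\pi_t$ and in one component of $T-t$. No single removal from $T$ separates its elements, and therefore
$$A\subseteq Q_T(u)\qquad\text{for all }u\in A.$$

On the other hand, each $u\in A$ has a following move, to some $(T-t-t',w)$, that decreases $\Phi$ by at most $y$. Let $C''=C_{T-t-t'}(w)$. Then $|C'\setminus C''|\le y$ by (2), and
$$Q_{T-t}(u)\subseteq C_{T-t-t'}(u)\subseteq C'\setminus C''.$$
So $|Q_{T-t}(u)|\le y$ for all $u\in A$. Applying (2) to the move to $u_0$ now gives $y\ge|A|\log_2(|A|/y)$. Hence $|A|\le2y$, which proves the claim.

By the claim, the $j$th cheapest extendable move from a state costs at least $j/3$. The reciprocals of the costs therefore sum to at most $3(1+\ln k)\le3\lambda$.

*Step 3: summation.* For a given walk, let $\Phi_i=\Phi(T_i,v_i)$. For $i\ge2$, let $\kappa_i$ be the cost of its move from $(T_i,v_i)$. Since $\kappa_i\le\Phi_i-\Phi_{i-2}$ and $\Phi_i\le\lambda r_i$,
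$$\frac1{r_i}\le\frac{\lambda}{\kappa_i}\cdot\frac{\Phi_i-\Phi_{i-2}}{\Phi_i}\le\frac\lambda{\kappa_i}\ln\frac{\Phi_i}{\Phi_{i-2}} .$$
These $\ell-1$ logarithms sum to at most $2\ln(k\lambda)\le4\lambda$. By the arithmetic–geometric mean inequality, their product is at most $(4\lambda)^{\ell-1}/(\ell-1)!$. Thus
$$\prod_{i=1}^\ell\frac1{r_i}\le\frac{(4\lambda^2)^{\ell-1}}{(\ell-1)!}\cdot\frac1{r_1}\prod_{i=2}^\ell\frac1{\kappa_i}.$$
Now sum over walks, beginning with the last move. That move has at most $r_1$ choices, which cancels $1/r_1$. Each of the other $\ell-1$ moves contributes at most $3\lambda$. There are at most $k$ choices of $v_\ell$. ∎

Suppose $|C_{[L]}(v)|\le k$, and let $\lambda=\log_2(2k)$. All walks from $v$ stay in this component. Since $r_i\ge i+1$, we have $\prod_{i=1}^{\ell}r_i/(r_i-1)\le\ell+1$. Applying Lemma 2 to each of the $\binom L\ell$ sets of $\ell$ tables gives
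$$|W_\ell(v)|\le\frac{k\,\ell(\ell+1)(12\lambda^3)^{\ell-1}}{s^\ell\,(\ell!)^2}\le k\,\frac{(24\lambda^3/s)^\ell}{(\ell!)^2}.$$
Since $\sum_\ell a^\ell/(\ell!)^2\le e^{2\sqrt a}$ for $a\ge0$,
$$|\psi_v|\le k\exp\big(10\sqrt{\lambda^3/s}\big).\tag{3}$$
If $1\le d<k$, the condition $|C_{[L]}(v)|\le k$ always holds. Lemma 1 and $L!\ge(L/e)^L$ then give
$$|\mathbb E\psi_v|\le k\Big(\frac{180\lambda^3}{sL^2}\Big)^L.\tag{4}$$

**Proof of Theorem 2(a).** Every record has $d\le L$, so Lemma 1 gives unbiasedness. The term $\psi_v$ depends only on the tables restricted to the entity of $v$. On a separated instance the entities therefore contribute independently. By (3) with $k=\omega$, each contribution is bounded by a constant depending only on $\omega$ and $s$. ∎

### A.3 Large Entities

**Lemma 3.** *If $d\ge m^2$, then $|\mathbb EH_j(v)-s^2|\le1/m$.*

*Proof.* The sets $S,S'\subseteq D$ are independent, and each contains any given $u\in D$ with probability $s$. Put $Z=|S\cap S'|-|S||S'|/d$. Then $\mathbb E[Z\mid S]=0$.

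Next condition on $S'$, and let $\xi_u=\mathbf 1\{u\in S'\}-|S'|/d$ for $u\in D$. Then $\sum_u\xi_u=0$, $\sum_u\xi_u^2\le|S'|$ and $Z=\sum_{u\in S}\xi_u$. The set $S$ is either empty or a block of its table restricted to $D$. Summing over all blocks $F$ of that restriction,
$$\mathbb E[Z^2\mid S']\le\mathbb E\Big[\sum_F\Big(\sum_{u\in F}\xi_u\Big)^2\,\Big|\,S'\Big]=s\Big(\sum_u\xi_u\Big)^2+(1-s)\sum_u\xi_u^2\le|S'| .$$
Now expand
$$H_j(v)=\mathbf 1\{|S|\ge m\}\Big(\frac{|S||S'|}{d^2}+\frac{2Z}{d}+\frac{Z^2}{|S||S'|}\Big).$$
Including the indicator, the first term has expectation in $[s^2-m/d,\ s^2]$. The second has expectation $0$, and the third has expectation in $[0,1/m]$. Since $m/d\le1/m$, the lemma follows. ∎

**Proof of the upper bound in Theorem 3.** Take $k=m^2$, so that $\lambda=O(\ln^2L)$. Since $s\ge L^{-2+\varepsilon}$, the truncation and (3) give $|\psi'_v|\le e^{o(L)}$ for every outcome. Each factor $1-H_j(v)/s^2$ has absolute value at most $s^{-2}\le L^4$, and $L^{4h}\le L^4e^{4L}$. For large $L$, therefore,
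$$|\tilde\psi_v|\le e^{o(L)}L^{4h}\le e^{5L}.\tag{5}$$
The $h+1$ factors of $\tilde\psi_v$ use disjoint sets of tables, so they are independent.

If $1\le d<m^2$, the truncation never acts. Apply (4) with $L'\ge L/2$ tables, and use $(sL^2)^{2h}\le L^{4h}$:
$$|\mathbb E\tilde\psi_v|\le L^{4h}m^2\Big(\frac{720\lambda^3}{sL^2}\Big)^{L'}\le L^{8h}m^2\Big(\frac{720\lambda^3}{sL^2}\Big)^{L}\le\Big(\frac{c_2\ln^6L}{sL^2}\Big)^L .$$
If $d\ge m^2$, Lemma 3 gives, for large $L$,
$$|\mathbb E\tilde\psi_v|\le e^{o(L)}(L^4/m)^h\le e^{5L}L^{-4L}\le(sL^2)^{-L}.$$
Summing over $v$ completes the proof. ∎

**Proof of the upper bound in Theorem 4.** For large $M$, the hypotheses of Theorem 3 hold with a fixed $\varepsilon$. Since $L\ln L\sim\gamma\ln M$, the bias of $\hat n_{\rm ref}$ is at most $M^{1-(2-\alpha)\gamma+o(1)}$.

The first record of an entity contributes the constant $1$. By (5), an entity of $j$ records therefore contributes variance at most $(j-1)^2e^{10L}\le2\binom j2e^{10L}$. The entities are independent and there are at most $M$ matching pairs, so the variance is at most $2Me^{10L}=M^{1+o(1)}$. ∎

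## Appendix B: Proofs of the Lower Bounds

### B.1 Matching Expected Component Counts

In this subsection the observation is either the list of tables or the graph $G'$ alone. The *type* of a component of $G'$ is the isomorphism class of the observation restricted to it. Let $X$ be the vector counting the components of each type with at least two records.

**Lemma 4.** *Let $I_1,\dots,I_r$ be instances on $k$ records, and let $w_1,\dots,w_r$ be real numbers with*
$$\sum_jw_j=0,\qquad\sum_jw_j\,\mathbb E_{I_j}X=0,\qquad\sum_jw_j\,n(I_j)\ne0 .$$
*There is $\delta>0$ such that, for all large $M$, every estimator has $\Pr(|\hat n-n|\ge\delta M)\ge\delta$ on some instance formed from independent copies of the $I_j$ and singletons.*

*Proof.* Discard the indices with $w_j=0$. Define two probability vectors
$$w_j^\pm=\frac{2|w_j|\pm w_j}{2\sum_i|w_i|}.$$
For each sign, draw $N=\lfloor M/k\rfloor$ instances independently from $w^\pm$, add singletons to reach $M$ records, and relabel the records uniformly at random. This gives two priors. Their means of $n$ differ by $4\Delta N$ for a fixed $\Delta>0$. Under each, $n$ is within $\Delta N$ of its mean with probability tending to $1$.

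The total count $X$ determines the observation up to isomorphism. Given $X$, the observation is uniform on that isomorphism class under both priors. So it suffices to compare the two laws of $X$.

Under each prior, $X$ is a sum of $N$ i.i.d. integer vectors. The two summand laws have the same mean. They also have the same finite support, because all $w_j^\pm$ are positive. If that support is a single point, the two laws of $X$ coincide. Otherwise, subtract a support point from each summand, and identify the group generated by the differences of support points with $\mathbb Z^\nu$. The lattice local limit theorem (Bhattacharya and Rao, 1976, §22) states that such a sum, whose summands have mean $\bar z$ and nonsingular covariance $\Sigma$, satisfies
$$\sup_{z\in\mathbb Z^\nu}\Big|N^{\nu/2}\Pr(X=z)-\varphi_\Sigma\big((z-N\bar z)/\sqrt N\big)\Big|\to0,$$
where $\varphi_\Sigma$ is the centered Gaussian density. Both laws thus give mass of order $N^{-\nu/2}$ to every lattice point within distance $\sqrt N$ of their common mean. Their total variation distance is at most $1-\eta$ for a fixed $\eta>0$ and all large $N$.

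Consider the test that chooses the prior whose mean of $n$ is closer to $\hat n$. Its two error probabilities sum to at least $\eta$. Under one of the priors, therefore, $\Pr(|\hat n-n|\ge\Delta N)\ge\eta/2-o(1)$. The same holds for some instance in the support of that prior. ∎

**Proof of Theorem 1.** Choose integers $a,c>L$ with $c/(c+2a)=J$. For $j=0,\dots,L$, form three records with

- $c-j$ tokens common to all three,
- $j$ further tokens for each pair, and
- $a-j$ private tokens each.

Every pair has intersection $c$ and union $c+2a$, so it collides with probability $s=J^K$. All three collide with probability
$$x_j=\Big(\frac{c-j}{c+3a-j}\Big)^K,$$
and these $L+1$ values are distinct.

With $f$, $g$ and $q$ as in Section 3.2, there are real numbers $\theta_j$ such that
$$\sum_j\theta_j=1,\qquad\sum_j\theta_jf(x_j)=3q-2,\qquad\sum_j\theta_jg(x_j)=2q-1 .$$
For $L=1$, it suffices to take $\sum\theta_j=1$ and $\sum\theta_jx_j=0$. For $L\ge2$, the derivatives $f'$ and $g'$ vanish only at $(3s-1)/2$ and $2s-1$ respectively, and these points differ. So $1,f,g$ are linearly independent polynomials of degree at most $L$. They remain independent on $L+1$ points, and the system is solvable.

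By (1), the $\theta$-weighted probabilities of one, two and three edges are $3p$, $0$ and $0$. These are three times the corresponding probabilities for a matching pair together with a singleton. Give weight $\theta_j$ to the $j$th triple, weight $-3$ to a pair of similarity $J$ with a singleton, and weight $2$ to three singletons. The weights sum to $0$, the weighted mean of $X$ is $0$, and the weighted number of entities is $1-6+6=1$.

Use disjoint tokens for different entities. A uniformly random ordering induces independent orderings on disjoint token sets, so the entities are hashed independently. Lemma 4, with observation $G'$, completes the proof. ∎

### B.2 A Family of Hard Instances

Fix $k\ge3$. For $A\subseteq[k]$, let $\delta_A$ be the point mass at the partition of $[k]$ that joins $A$ and leaves all other records alone. Thus $\delta_A=\delta_\emptyset$ when $|A|\le1$. For $S\subseteq[k]$ and real $x$, put
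$$\mu_{S,x}=\delta_\emptyset+s(1-x)(\delta_S-\delta_\emptyset)+sx\sum_{e\subseteq S,\ |e|=2}(\delta_e-\delta_\emptyset).$$
This is a probability measure whenever
$$0\le x\le x_*:=\min\Big\{1,\ \frac{1-s}{s\binom k2}\Big\},$$
and each pair in $S$ then collides with probability $s$. It defines a separated instance in which $S$, if nonempty, is one entity and the other records are singletons. The number of entities is $n(S)=k-|S|+1-\mathbf 1\{S=\emptyset\}$, so
$$\sum_{S\subseteq[k]}(-1)^{|S|}n(S)=-1.$$

We extrapolate to $x=1$, where $\mu_{S,1}$ may be a signed measure. Let $x_0,\dots,x_L$ be the extremal points of the Chebyshev polynomial $\mathsf T_L$, rescaled to $[0,x_*]$. Let $\theta_i$ be the value at $1$ of the $i$th Lagrange basis polynomial for these nodes. Since $\mu_{S,x}^{\otimes L}$ has degree at most $L$ in $x$,
$$\sum_i\theta_i\,\mu_{S,x_i}^{\otimes L}=\mu_{S,1}^{\otimes L},\qquad\sum_i\theta_i=1 .$$
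The signs of the $\theta_i$ alternate in step with the values $\pm1$ of $\mathsf T_L$ at the nodes. Hence
$$\sum_i|\theta_i|=\mathsf T_L(2/x_*-1)\le(4/x_*)^L.\tag{6}$$
Give the instance $(S,x_i)$ the weight $w_{S,i}=(-1)^{|S|}\theta_i$. Then
$$\sum_{S,i}w_{S,i}=0,\qquad\sum_{S,i}w_{S,i}\,n(S)=-1.\tag{7}$$

Put $\sigma_\emptyset=\delta_\emptyset$, and $\sigma_e=s(\delta_e-\delta_\emptyset)$ for each pair $e$. Then $\mu_{S,1}=\sum_{e\subseteq S}\sigma_e$, where $e$ ranges over pairs and the empty set. The sum $\sum_{S\supseteq U}(-1)^{|S|}$ vanishes unless $U=[k]$. Expanding the tensor power therefore gives
$$\sum_{S,i}w_{S,i}\,\mu_{S,x_i}^{\otimes L}=(-1)^k\sum_{e_1\cup\dots\cup e_L=[k]}\sigma_{e_1}\otimes\dots\otimes\sigma_{e_L}.\tag{8}$$

**Proof of Theorem 2(b).** Take $k=L+2$ and consider one term on the right of (8). Its nonempty sets $e_t$ form a graph on $L+2$ vertices with at most $L$ edges and no isolated vertex. So $[k]$ splits into parts $U_1$ and $U_2$, each containing an edge, with no edge between them.

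On the support of this term, $X=X_1+X_2$, where $X_1$ and $X_2$ count the components inside $U_1$ and $U_2$. Choose $t$ such that $e_t$ is an edge in $U_2$. Then $X_1$ does not depend on the $t$th table, and $\sigma_{e_t}$ has total mass zero. So $X_1$ integrates to zero, and by symmetry so does $X_2$.

Thus the $w$-weighted mean of $X$ vanishes. Together with (7), this verifies the hypotheses of Lemma 4. ∎

**Proof of the lower bound in Theorem 3.** Take $k=2L+1$. Since $L$ pairs cannot cover $[k]$, the right side of (8) is zero. The positive and negative parts of $w$ have the same total mass $\Lambda$, and by (6),
$$\Lambda=2^{k-1}\sum_i|\theta_i|\le(16/x_*)^L .$$
After normalization, these parts are two priors under which the $L$ tables have exactly the same law. By (7), their means of $n$ differ by $1/\Lambda$.

Take $N$ independent copies and add singletons to reach $M$ records. Every estimator has the same mean under the two resulting priors, while the means of $n$ differ by $N/\Lambda$. Since $sL^2\ge1$ and $\binom k2\le3L^2$, we have $x_*\ge(1-s)/(3sL^2)$. So on some instance in the support of one of the priors,
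$$|\mathbb E\hat n-n|\ge\frac N{2\Lambda}\ge\frac N2\Big(\frac{1-s}{48\,sL^2}\Big)^L.\tag{9}$$
Taking $N=\lfloor M/k\rfloor\ge M/(4L+2)$ and using $1-s\ge\varepsilon$ proves the bound. ∎

**Proof of the lower bound in Theorem 4.** Use (9) with $N=\lfloor M/k^2\rfloor$. Every instance involved is separated and has at most $M$ matching pairs. The root mean squared error is at least the absolute bias, so
$$R\ge M^{1-(2-\alpha)\gamma+o(1)}.$$

For the other term, form $\lfloor M/2\rfloor$ disjoint pairs of records. Make each a matching pair independently with probability $1/2$, and hash the pairs independently. With $q=(1-s)^L$, a pair shows no collision with probability $(1+q)/2$. In that case it is a match with posterior probability $q/(1+q)$. Its expected posterior variance is therefore $q/(2(1+q))\ge q/4$.

The pairs remain independent under the posterior, so $R^2\ge\lfloor M/2\rfloor\,q/4$. Since $s$ is bounded away from $1$ and $L=o(\ln M)$, we have $q=M^{-o(1)}$. Hence $R\ge M^{1/2-o(1)}$. ∎
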